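# The Power of Choice in Dynamic Scheduling Strategies for Matrix Multiplication on Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-aware schedulers of Beaumont and Marchal answer each request of a processor with a random new row and a random new column. We ask how much communication is saved when the master may pick each of them among $D$ random candidates, by any online rule. We consider $p\to\infty$ processors with constant speeds within a bounded ratio, and an outer product with $n\times n$ tasks, where $n/\sqrt p$ lies between two positive powers of $p$. We determine the optimal ratio to the classical communication lower bound in three regimes. For fixed $D\ge2$ and $n\le p^{3/2}$, it is asymptotic to $\sqrt{\ln(n/\sqrt p)}/D$. From polylogarithmic $D$ up to $D=o(\sqrt p/\log p)$, it stays at an explicit constant, which is 2 for equal speeds. Once $D$ exceeds $\sqrt p$ by a polylogarithmic factor, it drops to 1. For matrix multiplication, the corresponding values are $(\ln(n/p^{1/3}))^{2/3}/D^2$, 3 and 1, with $p^{1/3}$ in place of $\sqrt p$ and $n\le p^{4/3}$ in the first regime. The strategies for the last two regimes use the speeds.

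## 1 Introduction

Runtime schedulers hand out work on demand, and they save communications by reusing the data that a processor already holds. Beaumont and Marchal [6] isolated this mechanism on two kernels. For the outer product, an idle processor receives one random new block of each vector, and it is allocated all the remaining tasks that it can now perform. Near the end, the scheduler switches to allocating single random tasks. Their mean-field analysis predicts a communication volume of about $\sqrt{\ln(n/\sqrt p)}$ times the lower bound.

A scheduler need not accept the first block that it draws. It can look at a few blocks and keep one, and in load balancing a second choice already changes the order of the result [1]. Our goal is to find what $D$ choices are worth here, when they are used in the best possible way.

The answer has three regimes. In the table, $d=2$ for the outer product and $d=3$ for matrix multiplication, and $L=\ln(n/p^{1/d})$. The speeds are constant and within a bounded ratio, and $n/p^{1/d}$ lies between two positive powers of $p$. Ratios are given up to a factor $1+o(1)$.

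| Number of choices | Outer product | Matrix multiplication |
|---|---|---|
| fixed $D\ge2$, with $n\le p^{1+1/d}$ | $\sqrt L/D$ | $L^{2/3}/D^2$ |
| $L^9\le D=o(p^{1/d}/L)$ | $\Gamma_2$ (2 for equal speeds) | $\Gamma_3$ (3 for equal speeds) |
| $D\ge p^{1/d}L^4$ | 1 | 1 |

The lower bound of the first row also holds for $D=1$, which is the strategy of [6]. Two choices therefore save at least a factor 2 for the outer product and a factor 4 for matrix multiplication, asymptotically. The strategy that achieves this uses its choices to *postpone* work. It keeps a small block of tasks in reserve, which occupies most processors while a few of them collect the tasks scattered elsewhere.

Our main contribution is the middle row. Over almost the whole range from $D=1$ to $D=p^{1/d}$, no online rule can make the processors cover the tasks more efficiently than independent random boxes do (Lemma 4). Choices can still make the processors pass over each task in a good order. The constant 2 is $\int_0^1u^{-1/2}\,du$, the cost of the best order.

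All results are asymptotic, and we make no claim for practical sizes. We treat the outer product in Section 3 and matrix multiplication in Section 4.

## 2 Related work

### 2.1 Static and data-aware schedulers

When the speeds are known and the blocks can be chosen freely, the problem is to partition a square or a cube. The approximation ratio $7/4$ of [2] was improved to $2/\sqrt3$ in [4], and $5/6^{2/3}$ is obtained for the cube in [5]. Static, dynamic and hybrid strategies are compared experimentally in [3]. The DARTS scheduler [10] loads the data that enables the most tasks. Hybrid schedulers keep part of the work for a final dynamic stage [7], and our reserve is a relative of this idea.

For schedulers that are fed random blocks, the closest work remains [6]. It treats $D=1$, with a differential equation whose convergence is not proved. We know of no earlier bound for $D\ge2$.

### 2.2 Theoretical studies of processes with choices

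The power of two choices goes back to Azar et al. [1]. The closest analogue of our table is the theorem of Krivelevich, Lubetzky and Sudakov [12] on building a Hamilton cycle. There, a sublogarithmic number of choices divides the number of rounds by the number of choices, and a superlogarithmic number reaches the trivial bound. In our problem a long plateau separates these two behaviours.

The exponential covering law for independent random sets underlies both [6] and probabilistic quorum systems [13]. We extend it to adaptively chosen sets. The proof combines a standard change of measure with the idea, used for instance by Russo and Zou [14], of charging adaptivity to mutual information.

## 3 Dynamic strategies with choices for the outer product

### 3.1 Problem definition

Two vectors are cut into $n$ blocks each, and task $(i,j)$ multiplies block $i$ of the first by block $j$ of the second. The tasks form the grid $[n]^d$ with $d=2$. We keep the letter $d$, because Section 4 reuses the arguments with $d=3$.

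Processor $P_k$ performs $rs_k$ tasks per time unit, where $\sum_k rs_k=1$. It issues a request whenever it has no task left. As in [6], communications are overlapped with computations. Simultaneous requests are served in the order of processor numbers.

**Phase 1.** Processor $P_k$ holds $z_k$ indices on each axis. Their product is its *box*, and it has received $dz_k^{d-1}$ blocks. On a request, $D$ candidates are drawn on each axis, independently and uniformly among the indices that $P_k$ does not hold. The master picks one candidate per axis. All unallocated tasks of the enlarged box are allocated to $P_k$.

**Phase 2.** Each request receives one uniformly random unallocated task, together with the missing blocks.

A *strategy* decides the picks and the moment of the switch. It may use the speeds, the whole past and private randomness. Its volume is the total number of blocks sent, which we compare with
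$$LB=d\,n^{d-1}\sum_k rs_k^{1-1/d}.$$

Throughout, $p\to\infty$ and $\max_k rs_k/\min_k rs_k$ is bounded. We set
$$y=n/p^{1/d},\qquad L=\ln y,$$
and assume $p^\alpha\le y\le p^{1/\alpha}$ for a fixed $\alpha>0$. Thus $L=\Theta(\ln p)$ and $LB=\Theta(py^{d-1})=\Theta(n^d/y)$. "W.h.p." means with probability tending to 1. We omit immaterial roundings.

Processors are never idle, and one request yields at most $dz_k^{d-1}$ tasks. So at time $t$ of Phase 1,
$$rs_k\,t\ \le\ \#\{\text{tasks allocated to }P_k\}\ \le\ rs_k\,t+dz_k^{d-1}.\tag{1}$$
In particular, the number of allocated tasks lies between $t$ and $t+V$, where $V$ is the current volume.

Finally, we number the processors by increasing speed and cut $[0,1]$ into consecutive intervals of lengths $rs_1,\dots,rs_p$. Let $\phi=rs_k^{-1/d}$ on the $k$th interval, and define
$$\Gamma_d=\frac{\int_0^1\phi(t)\,(1-t)^{1/d-1}\,dt}{\int_0^1\phi(t)\,dt}.$$
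The denominator equals $\sum_k rs_k^{1-1/d}$. For equal speeds, $\Gamma_d=d$.

### 3.2 Design of the strategies

A processor *prefers* a set of indices if the master picks the first candidate in this set, or the first candidate if there is none.

Our three strategies set aside a *reserve* $\mathcal R=R_1\times\dots\times R_d$. Each processor first follows an *opening*. It then plays the *end game*, in which it prefers $R_\ell$ on each axis $\ell$. The master switches to Phase 2 as soon as at most
$$N_0=\frac{n^d}{y\ln L}$$
tasks are unallocated. Phase 2 therefore costs $o(LB)$, and only the openings remain to be described.

**Sweep, for fixed $D\ge2$.** Let $f=L^{-5}$, $\theta=L^{-3}$ and $\rho=L^{-50}$. All the $R_\ell$ equal one set $R$ of $fn$ indices. On an axis, a processor *avoids* if it prefers the complement of $R$. It *mixes* if it alternates between avoiding and taking the first candidate.

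1. For each axis $\ell$, a separate group of $\theta p$ processors are *sweepers of type $\ell$*. Their first $z_s=10y(L/\theta)^{1/d}$ requests form their *sweep*. During the sweep they avoid on axis $\ell$ and mix on the other axes.
2. All other requests mix on every axis, until the unallocated fraction of $\mathcal R$ falls below $\rho$. Call this time $t_1$.
3. After $t_1$, every processor that is not sweeping plays the end game.

In the other two strategies, $f=L^{-2}$ and $\eta=L^{-3}$. The reserve consists of the last $fn$ indices on axis 1 and all indices on the other axes. Its complement is a box $\mathcal M$.

**Wavefront, for $D\ge L^9$.** Let $W=4L/\eta$, and define
$$u_1=1,\qquad v_k=rs_k\min\{(1+\eta)/u_k,\ W\},\qquad u_{k+1}=u_k(1-v_k).$$
Let $m=\lceil L^7\rceil$. For $0\le r\le m$, let $\mathcal M_r$ be $\mathcal M$ scaled by $(r/m)^{1/d}$ from the origin. This cuts each side of $\mathcal M$ into $m$ layers.

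The opening of $P_k$ has $m$ rounds. In round $r$ it prefers the $r$th layer on every axis, until its size reaches $(v_k|\mathcal M|r/m)^{1/d}$.

**Tiles, for $D\ge p^{1/d}L^4$.** Give $P_k$ a cube whose side is $n((1-f/2)rs_k)^{1/d}$, rounded down to a power of $1+\eta$. There are $O(1/\eta)$ distinct sides. Arrange the cubes of side $h$ in slabs of $\lceil n/h\rceil^{d-1}$ cubes, and stack all complete slabs along axis 1.

Less than one slab is lost for each side. The stack therefore has thickness at least $(1-f/2-O(\eta))n$ and covers $\mathcal M$. Trim the cubes to the grid. In its opening, $P_k$ prefers the sides of its cube until it holds them all. Unused processors have an empty opening.

### 3.3 Theoretical analysis: lower bounds

We first show that an efficient strategy cannot leave much to Phase 2.

**Lemma 1.** *For every strategy, w.h.p. either the total volume is at least $L\cdot LB$, or Phase 1 ends with fewer than $n^dL^{10}/\min(y,p)$ unallocated tasks.*

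*Proof.* Suppose that Phase 1 ends with $V<L\cdot LB$ and with $U\ge L^{10}\max(py^{d-1},y^d)$ unallocated tasks. The order of the requests in Phase 2 is determined at the switch, and Phase 2 lasts at least $U-V-p$ time units. At least half of the processors have $dz_k^{d-1}\le2V/p$. Each of them receives $\Omega(U/p)$ tasks, hence at least $m_0=L^3y^{d-1}$.

The blocks of $m_0$ tasks suffice for at most $m_0^{d/(d-1)}\le U/L^4$ tasks. So each of the first $m_0$ tasks of such a processor needs, with probability $1-o(1)$, a block that none of its earlier tasks of Phase 2 used. By Markov's inequality, the volume is w.h.p. at least $pm_0/4>L\cdot LB$. ∎

#### A fixed number of choices

We generate the candidates of $P_k$ on axis $\ell$ by reading a sequence $\sigma_k^\ell$ of independent uniform indices and skipping the indices already held. Let $\sigma_k^\ell(h)$ be the set of its first $h$ terms. Let $C_k^\ell(h)$ be the set of tasks whose coordinate on every axis $\ell'\ne\ell$ lies in $\sigma_k^{\ell'}(h)$.

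**Lemma 2.** *Let $\bar h=\Theta(yL^{1/d})$ and $\bar x=\bar h/n$. W.h.p., for every axis $\ell$, all integers $0\le h_k\le\bar h$ and every set $\mathcal U$ of at least $n^dL^{10}/y$ tasks,*
$$\sum_k\frac{|\mathcal U\cap C_k^\ell(h_k)|}{|\mathcal U|}\le\sum_k(h_k/n)^{d-1}+O(p\bar x^{d-1}/L).$$

*Proof for $d=2$.* We prove a weighted statement on one axis, which Section 4 uses again. Fix a set $S$ of processors with $|S|\bar x\ge L^4$, and let $m_1=nL^4/y$. With probability $1-p^{-\omega(1)}$, for all lengths $h_k\le\bar h$ and all weights $w_k\in\{0,1/\bar h,\dots,1\}$, all but $m_1$ indices $j$ satisfy
$$\sum_{k\in S}w_k\,\mathbf 1[j\in\sigma_k(h_k)]\le\sum_{k\in S}w_kh_k/n+|S|\bar x/L.\tag{2}$$

To see this, fix the lengths, the weights and a set of $m_1$ indices. The weighted number of terms that fall in this set is a sum of independent variables in $[0,1]$, with mean at most $\mu=m_1|S|\bar x$. If all $m_1$ indices violate (2), the sum exceeds its mean by $\mu/L$. By Chernoff's bound this has probability at most $e^{-\mu/(3L^2)}$. There are $e^{O(L(m_1+|S|))}$ cases, and $\mu=\Omega(L^4\max(m_1,|S|))$, so a union bound proves the statement.

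Apply (2) to all processors with unit weights. The tasks with an exceptional coordinate form a fraction $O(L^{-6})$ of $\mathcal U$. By Chernoff's bound, w.h.p. every task lies in at most $2p\bar x^{d-1}$ of the sets $C_k^\ell(\bar h)$. Averaging over $\mathcal U$ gives the lemma. ∎

**Lemma 3.** *Fix $D\ge1$ and let $\zeta_k=n(rs_kL)^{1/d}/D$. W.h.p., if Phase 1 gets down to $n^dL^{10}/y$ unallocated tasks with a volume at most $L\cdot LB$, then all but $o(p)$ processors have $z_k\ge(1-o(1))\zeta_k$.*

*Proof.* Fix a small $\varepsilon>0$. Cut Phase 1 into $E=(1-o(1))L/\varepsilon$ epochs, in each of which the number of unallocated tasks falls by a factor $(1+o(1))e^\varepsilon$.

Consider an epoch that starts with unallocated set $\mathcal U$, and a processor that starts it with $z_k\le\zeta_k$. By (1), this processor is allocated at least $(1-\varepsilon)\varepsilon\,rs_k|\mathcal U|$ tasks during the epoch. Put $s=\max(z_k,\varepsilon\zeta_k)$, and define $\Delta$ by
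$$d\,s^{d-1}\Delta\,D^d=(1-4\varepsilon)\,\varepsilon\,rs_kn^d.$$
Then $\Delta=\Theta(yL^{1/d-1})=o(s)$. We show that, with few exceptions, $\Delta$ requests are not enough to obtain these tasks.

W.h.p., every processor skips only $o(y/L)$ terms before its size reaches $2\zeta_k$. So the next $\Delta$ requests read $(1+o(1))D\Delta$ terms on each axis, all among the first $h_k=(1+\varepsilon/10)Ds$.

Call $P_k$ *exceptional* in this epoch if, for some $\ell$,
$$|\mathcal U\cap C_k^\ell(h_k)|>(1+\varepsilon)(Ds/n)^{d-1}|\mathcal U|.$$
Apply Lemma 2 with $h_k=0$ for the processors that do not satisfy this inequality. It shows that only $O(p/L)$ processors are exceptional.

A task allocated during the next $\Delta$ requests lies, for some $\ell$, in $\mathcal U\cap C_k^\ell(h_k)$, and its coordinate on axis $\ell$ is a newly read term. Given the past and the sequences of the other axes, these terms are independent and uniform. The number of such tasks is thus bounded by a sum of independent variables, each at most $h_k^{d-1}=O(Ly^{d-1})$.

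If the inequality above fails for $\ell$, the mean of this sum is at most $(1-3\varepsilon+o(1))\varepsilon\,rs_k|\mathcal U|/d$. Since $rs_k|\mathcal U|=\Omega(L^{10}y^{d-1})$, the sum exceeds $(1-2\varepsilon)\varepsilon\,rs_k|\mathcal U|/d$ with probability $p^{-\omega(1)}$. Hence w.h.p., in every epoch, each such processor that is not exceptional makes more than $\Delta$ requests.

Let $\psi(z)=z^d$ for $z\ge\varepsilon\zeta_k$, extended by its tangent below that point. In each of these epochs, $\psi(z_k)$ grows by at least
$$ds^{d-1}\Delta=(1-4\varepsilon)\,\varepsilon\,\zeta_k^d/L.$$
All but $o(p)$ processors are exceptional in only $o(E)$ epochs. They end with $z_k^d\ge(1-O(\varepsilon))\zeta_k^d$, and $\varepsilon$ is arbitrary. ∎

#### The covering law

For a set $S$ of processors, let $u(S)$ be the fraction of tasks that lie in none of their boxes at the end of Phase 1. Let $\beta(S)=\sum_{k\in S}(z_k/n)^d$. Independent small random boxes would leave a fraction close to $e^{-\beta(S)}$.

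**Lemma 4.** *Fix $K$, and let $D=o(p^{1/d}/L)$. For every strategy,*
$$\mathbb E\,\max_S\big(e^{-\beta(S)}-u(S)\big)\to0,$$
*where $S$ ranges over the sets of processors that end Phase 1 with $z_k\le Ky$.*

*Proof.* Let $S$ be a maximizer and $b=\beta(S)\le K^d$. Put $z=Ky$, $x=z/n$ and $\kappa=\max(Dx,L^{-2})$, so that $\kappa L\to0$. During the first $z$ requests of a processor, each index is picked with probability at most $2D/n$, given the past.

*Step 1: a sample of the other axes.* On a given axis, each of the first $z$ picks of two processors falls among those already made by the other with probability at most $2\kappa$. So w.h.p. any two processors share at most $8\kappa z$ of these picks.

Independently of the run, draw a uniform set of $n/\sqrt y$ indices on each axis other than the first. Let $\Omega$ be the product of these sets, with uniform measure $\nu$. For $k\in S$, let $J_k\subseteq\Omega$ be the trace of the box of $P_k$ on these axes.

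W.h.p., on each sampled axis, every processor of $S$ holds at most $2K\sqrt y$ sampled indices, and any two share at most $16\kappa K\sqrt y$ of them. With $v=(2x)^{d-1}$, this gives
$$\nu(J_k)\le v,\qquad\nu(J_k\cap J_l)\le8\kappa v\quad(k\ne l).\tag{3}$$
When these bounds fail, we replace $S$ by the empty set. This affects the estimates below by $o(1)$.

Let $\Xi$ consist of $S$ and the pairs $(z_k,J_k)_{k\in S}$. Given $\Omega$, the entropy of $\Xi$ is at most $H=O(p\sqrt y\,L)=o(py)$.

*Step 2: revealing $\Xi$ in advance.* Number the requests by $t$. Let $k_t$ be the requester and $i_t$ its pick on axis 1. Let $\pi_t$ be the law of $i_t$ given $\Omega$ and the past, and let $\pi'_t$ be its law when $\Xi$ is also given. The chain rule for mutual information yields
$$\sum_t\mathbb E\sum_i\Big(\pi_t'(i)\ln\frac{\pi_t'(i)}{\pi_t(i)}-\pi_t'(i)+\pi_t(i)\Big)\le H.$$
Each summand is nonnegative, and it is at least $\pi'_t(i)$ when $\pi_t'(i)\ge8\pi_t(i)$.

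Call a pick with $k_t\in S$ *surprising* if $\pi'_t(i_t)>16D/n$. The expected number of surprising picks is at most $H$. In expectation, they cover a fraction at most $Hv/n=o(1)$ of $[n]\times\Omega$.

From now on, $\Omega$ and $\Xi$ are part of the past. The sets $J_k$ are then fixed from the start.

*Step 3: one row.* Fix a small $\varepsilon>0$ and an index $i$ on axis 1. Let $\xi_t$ indicate that request $t$ is an unsurprising pick of $i$ by a processor of $S$. Let $q_t$ be its conditional probability. Put
$$w_k=\sum_{t:k_t=k}q_t\le16\kappa,\qquad\Lambda=\sum_{k\in S}w_k\mathbf 1_{J_k}.$$
A point $\omega\in\Omega$ is *active* as long as the part of $\Lambda(\omega)$ accumulated so far is at most $1/\varepsilon$.

Define weights $M(\omega)$, initially 1. At a request $t$ with $k_t\in S$, multiply the weight of every active point of $J_{k_t}$ by $(1-\xi_t)/(1-q_t)$. Each $M(\omega)$ is a martingale, bounded by a constant $C=C(\varepsilon)$. At the end, $M\le e^{(1+\varepsilon)\Lambda}$.

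Consider $Y_k=\int_{J_k}M\,d\nu$. The requests of $P_k$ itself increase it by $O(\kappa v)$ in total. A request of another processor of $S$ changes it by
$$\frac{q_t-\xi_t}{1-q_t}\,g_t,$$
where $g_t$ is the integral of $M$ over the active part of $J_k\cap J_{k_t}$. By (3), $g_t\le8C\kappa v$. By the definition of active points, $\sum_tq_tg_t\le C(1/\varepsilon+1)v$.

These changes therefore form a martingale with increments $O(\kappa v)$ and total conditional variance $O(\kappa v^2)$. Freedman's inequality [9] says that a martingale with increments at most $B$ and total conditional variance at most $\sigma^2$ exceeds $s$ with probability at most $\exp(-s^2/(2\sigma^2+2Bs/3))$. For $s=\varepsilon v$, this is $e^{-\Omega(1/\kappa)}=p^{-\omega(1)}$.

Outside an event of probability $p^{-\omega(1)}$, we thus have $Y_k\le\nu(J_k)+2\varepsilon v$ for all $k$ at once. However the $w_k$ were chosen, it follows that
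$$\int M\Lambda\,d\nu=\sum_kw_kY_k\le\sum_kw_k\big(\nu(J_k)+2\varepsilon v\big).\tag{4}$$

*Step 4: averaging.* Now let $(i,\omega)$ be uniform in $[n]\times\Omega$. The average of $w_k$ over $i$ is at most $z_k/n$. Hence $\mathbb E\Lambda=O(1)$, and (4) gives
$$\mathbb E[M\Lambda\mid\Omega,\Xi]\le b'+O(\varepsilon)+o(1),\qquad b'=\sum_{k\in S}\frac{z_k}{n}\,\nu(J_k).$$
The implied constants depend only on $K$. Also $\mathbb E[M\mid\Omega,\Xi]=1$. By convexity of the exponential,
$$\mathbf 1[M>0]\ \ge\ Me^{-(1+\varepsilon)\Lambda}\ \ge\ Me^{-b}\big(1+b-(1+\varepsilon)\Lambda\big).$$
The sample is independent of the run, so $\mathbb E[e^{-b}b']\le\mathbb E[e^{-b}b]+o(1)$. Taking expectations,
$$\Pr(M>0)\ge\mathbb E\,e^{-b}-O(\varepsilon)-o(1).$$

If $M>0$, then task $(i,\omega)$ is in no box of $S$, or it is covered by a surprising pick, or $\Lambda>1/\varepsilon$. These events have probabilities $\mathbb E\,u(S)+o(1)$, $o(1)$ and $O(\varepsilon)$. Thus
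$$\mathbb E[e^{-b}-u(S)]\le O(\varepsilon)+o(1).$$
The maximum in the lemma is nonnegative, as the empty set shows, and $\varepsilon$ is arbitrary. ∎

**Lemma 5.** *If $D=o(p^{1/d}/L)$, every strategy has volume at least $(\Gamma_d-o(1))LB$ w.h.p.*

*Proof.* By Lemma 1 and (1), we may assume that the box of each $P_k$ contains at least $(1-o(1))rs_kn^d$ tasks allocated to $P_k$.

Fix $\varepsilon>0$. Put $a_k=(z_k/n)^d$ and $g(t)=\max(0,-\ln(1-t+\varepsilon))$. We claim that w.h.p., for every set $S$,
$$\sum_{k\in S}a_k\ge g\Big(\sum_{k\in S}rs_k\Big).\tag{5}$$
If all processors of $S$ have $z_k\le Ky$, this follows from Lemma 4, because $u(S)\le1-\sum_Srs_k+o(1)$. For $K$ large enough, every other processor has $a_k\ge rs_k/\varepsilon$. Since $g'\le1/\varepsilon$, adding such processors preserves (5).

As $g$ is convex and nondecreasing, the right side of (5) is supermodular and monotone. By Edmonds' theorem [8], every solution of (5) dominates a convex combination of *greedy vectors*. A greedy vector is obtained by laying intervals $I_k$ of lengths $rs_k$ along $[0,1]$ in some order and setting $a_k=\int_{I_k}g'$.

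The function $\sum_ka_k^{1-1/d}$ is concave and nondecreasing, so it is minimized at a greedy vector. There, Jensen's inequality gives
$$\sum_ka_k^{1-1/d}\ \ge\ \sum_krs_k^{-1/d}\int_{I_k}(g')^{1-1/d}\ \ge\ \int_0^1\phi\,(g')^{1-1/d}.$$
The second step is the rearrangement inequality, since $g'$ increases and $\phi$ decreases. The volume is at least $dn^{d-1}\sum_ka_k^{1-1/d}$, and letting $\varepsilon\to0$ finishes the proof. ∎

### 3.4 Theoretical analysis: upper bounds

The size of each box depends on the whole run. We therefore need an estimate that holds for all sizes at once.

**Lemma 6.** *Let each processor have independent uniform orderings of the sides of a block $B_1\times\dots\times B_d\subseteq[n]^d$. Suppose that $\varepsilon\le1/4$, $u_0\le1$ and $\varepsilon^3u_0z_0\ge C_0L$, for a large enough constant $C_0$. W.h.p. the following holds for every family of boxes of distinct processors, each a product of prefixes of length at least $z_0$. If the boxes have relative volumes $v_k$, the uncovered fraction $u$ of the block satisfies*

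*(i) $u\le\max\big(u_0,\ e^{-(1-2\varepsilon)\sum v_k}\big)$;*

*(ii) $\big|u-\prod(1-v_k)\big|\le2\varepsilon\sum v_k$.*

*Proof.* Expose the boxes one at a time. When the uncovered set has density $u$, call the next box *bad* if the density of this set inside the box differs from $u$ by more than $\varepsilon\max(u,u_0)$.

A box is bad with probability at most $2e^{-\varepsilon^2u_0z_0/3}$. Indeed, its density is an average over sub-boxes of side $z_0$. Sampling with replacement, one axis at a time, can only increase the expectation of a convex function of this density [11, Theorem 4]. With replacement, the density is an average over cyclic diagonals, each of which consists of $z_0$ independent uniform tasks. By Jensen's inequality, the Chernoff bounds for $z_0$ independent trials apply.

There are at most $(pn^d)^j$ sequences of $j$ boxes. In a given sequence, more than $\varepsilon j$ boxes are bad with probability at most $2^j(2e^{-\varepsilon^2u_0z_0/3})^{\varepsilon j}$. So w.h.p. this happens for no $j$ and no sequence.

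Now expose a family by decreasing volume. By summation by parts, its bad boxes have total volume at most $\varepsilon\sum v_k$. While $u>u_0$, a good box multiplies $u$ by at most $1-(1-\varepsilon)v_k$, which gives (i). Each box replaces $u$ by $(1-v_k)u$, with an error of at most $\varepsilon v_k$ if it is good and at most $v_k$ if it is bad. This gives (ii). ∎

In our strategies, a pick that falls in a preferred set is uniform among the indices of that set not yet held. We may therefore generate such picks by reading a uniform ordering of the set.

Let $z^\dagger=n/L^{10}$, and let $z'_k$ be the number of end-game requests of $P_k$.

**Lemma 7.** *Suppose that every opening has at most $z^\dagger$ requests. Let $\lambda=D^d$ for Sweep, and $\lambda=L^2$ for the other two strategies. W.h.p., whenever $\mathcal R$ has at least $N_0/2$ unallocated tasks,*
$$\sum_k\min(z_k',z^\dagger)^d\le(1+o(1))\,Ln^d/\lambda+o(n^d).$$

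*Proof.* Consider only the first $z^\dagger$ end-game requests of each processor. During them it holds $o(|R_\ell|)$ indices. A pick thus falls in $R_\ell$ with probability at least $(1-o(1))\pi$, where $\pi=Df$ for Sweep and $\pi=1$ otherwise.

Processors with $z'_k<y/\ln L$ contribute $o(n^d)$ to the sum. By Chernoff's bound, each of the others holds a product of prefixes in $\mathcal R$ with sides at least $z_0=\pi y/(2\ln L)$. Its relative volume is at least $(1-o(1))\lambda\min(z_k',z^\dagger)^d/n^d$.

Take $u_0=N_0/(4|\mathcal R|)$. For all three strategies, $u_0\ge1/y$ and $u_0z_0/L\to\infty$. Apply Lemma 6(i) with $\varepsilon$ tending to 0 slowly. Since the uncovered fraction exceeds $u_0$, the relative volumes add up to at most $(1+o(1))L$. ∎

In particular, only $L^{O(1)}$ processors have $z_k'>z^\dagger$. Together they receive at most $L^{O(1)}n^{d-1}=o(LB)$ blocks, so we disregard them below.

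**Lemma 8.** *For fixed $D\ge2$, Sweep has volume at most $(1+o(1))(L^{1/d}/D)^{d-1}LB$ w.h.p.*

*Proof.* The set $R$ and its complement cut the grid into $2^d$ blocks, one of which is $\mathcal R$. By Chernoff's bound, w.h.p. the following hold for every processor and axis, for all $z\ge\sqrt y$, as long as the processor's size is at most $z^\dagger$.

- At most $(1/2+o(1))fz$ of its first $z$ opening picks are in $R$.
- At least $fz/3$ of its first $z$ mixed picks are in $R$.
- A complete sweep of type $\ell$ has at most $2f^2z_s$ picks in $R$ on axis $\ell$.

*Up to time $t_1$.* We use Lemma 6 with $z_0=\sqrt y$, $\varepsilon=y^{-1/7}$ and $u_0=L^{-100}$. A processor whose box in $\mathcal R$ has a side below $z_0$ has size at most $2z_s$. Such boxes have total relative volume $y^{-1/2}L^{O(1)}$, which is negligible.

Up to $t_1$, the uncovered fraction of $\mathcal R$ is at least $(1-o(1))\rho$. By (i), the relative volumes $v_k$ in $\mathcal R$ add up to $O(\ln L)$. By (ii), the uncovered fraction equals $\prod(1-v_k)$ up to $y^{-\Omega(1)}$.

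No processor reaches size $z^\dagger$ in this period. The first to do so would have $v_k\ge L^{-O(1)}$. Applying (ii) with and without it, $n^dL^{-O(1)}$ tasks would lie in its box and in no other. All of them would have been allocated to it, contradicting (1).

Hence $\sum v_k=(1+o(1))\ln(1/\rho)$ at time $t_1$. On each axis, a processor's density outside $R$ is at least $2-o(1)$ times its density in $R$. Its relative volume in any other block is therefore at least $(2-o(1))v_k$. By (i), at most $\rho^{3/2}n^d$ tasks outside $\mathcal R$ are unallocated at time $t_1$.

Let $z_k''$ be the number of requests that $P_k$ makes under rule 2. The bound on $\sum v_k$ gives $\sum(z_k'')^d=O(n^d\ln L)$. The sweeps cost $O(\theta pz_s^{d-1})=o(LB)$. By Hölder's inequality, the openings alone have volume $o(L^{1-1/d})LB$. By Lemma 7, the total volume stays $O(L^{1-1/d})LB$ while $\mathcal R$ has at least $N_0/2$ unallocated tasks.

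*The reserve outlasts the sweeps.* The complete sweeps have total relative volume $O(fL)$ in $\mathcal R$. Apply (ii) before and after completing the sweeps that are unfinished at $t_1$. The number of tasks that sweeps can obtain after $t_1$ is at most
$$\rho^{3/2}n^d+O(fL)\,\rho|\mathcal R|=o(\theta\rho|\mathcal R|).$$

Let $\Delta=\rho|\mathcal R|/4$. By (1) and the volume bound, the reserve still has more than $N_0$ unallocated tasks at time $t_1+\Delta$. A processor that is still sweeping then has obtained $\Omega(\Delta/p)$ tasks since $t_1$. So only $o(\theta p)$ processors are still sweeping, and at least half of each type have finished.

Every block other than $\mathcal R$ uses the complement of $R$ on some axis $\ell$. In this block, the finished sweeps of type $\ell$ have total relative volume at least $(\theta p/2)(z_s/3n)^d\ge4L$. Their sides are at least $z_s/3$ times the block's share of the grid. Lemma 6(i) with $\varepsilon=1/4$ now shows that only
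$$O(L/z_s+y^{-2})\,n^d=o(N_0)$$
tasks remain outside $\mathcal R$. The reserve therefore has at least $N_0/2$ unallocated tasks until the switch.

*The volume.* At the switch, Lemma 7 gives $\sum(z'_k)^d\le(1+o(1))\sum\zeta_k^d$. By Lemma 3 and the bound on the openings, $z_k'\ge(1-o(1))\zeta_k$ for all but $o(p)$ processors. Together these imply
$$\sum_k|z_k'-\zeta_k|^d=o\Big(\sum_k\zeta_k^d\Big).$$
The volume is thus $(1+o(1))\,d\sum\zeta_k^{d-1}$, as claimed. ∎

**Lemma 9.** *W.h.p., Wavefront has volume at most $(\Gamma_d+o(1))LB$, and Tiles has volume at most $(1+o(1))LB$.*

*Proof.* We show that w.h.p. the openings have three properties.

- (A) They satisfy the stated volume bound.
- (B) They cover all but $o(N_0)$ tasks of $\mathcal M$.
- (C) All their requests are made by time $T=(1-f/3)n^d$, whatever end-game requests take place.

These properties suffice. Suppose that $\mathcal R$ fell below $N_0$ unallocated tasks while some opening was unfinished. Cancel all later end-game requests, and let the openings finish. By (B), all but $2N_0$ tasks would be allocated. But (A) and Lemma 7 give $V=O(LB)$, so by (C) and the upper bound in (1), at most $T+O(LB)$ tasks are allocated. This is a contradiction.

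The openings therefore finish first. By (B), Lemma 7 then applies until the switch, and it gives $\sum(z_k')^d=o(n^d)$. So the end game adds only $o(LB)$.

*Tiles.* Property (B) holds by construction. When $r$ indices of a side are missing, a request fails to obtain one of them with probability at most $e^{-2r\mu}$, where $\mu=D/2n$. The total number $F$ of failures on a side of length $h$ satisfies
$$\mathbb E\,e^{\mu F}\le\prod_{r=1}^h\frac{1-e^{-2r\mu}}{1-e^{-(2r-1)\mu}}\le\prod_{r=1}^h\frac{2r}{2r-1}\le2h.$$
So w.h.p. $F=O(nL/D)=O(\eta y)$ for all processors and axes. The opening box of $P_k$ then has at most $(1-f/2+O(\eta))rs_kn^d$ tasks, which proves (A) and (C).

*Wavefront.* Every layer has $\Omega(n/m)$ indices, and $D/m=\Omega(L^2)$. So w.h.p. every opening pick falls in the preferred layer.

Until the cap $W$ is reached, $u_k=1-(1+\eta)\sum_{l<k}rs_l$. The capped processors therefore have a total speed between $\eta/2$ and $2\eta$. It follows that $u_{p+1}\le y^{-2}$ and $\sum v_k=O(L)$. Moreover,
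$$\sum_kv_k^{1-1/d}\le(1+\eta)\int_0^{1/(1+\eta)}\phi(t)\big(1-(1+\eta)t\big)^{1/d-1}dt+O\big(\eta W^{1-1/d}\big)\int_0^1\phi.$$
The right side is $(\Gamma_d+o(1))\int_0^1\phi$, which proves (A).

Mark each index for $P_k$ independently, with probability $1-\eta/L$ times the density of its picks in the layer of that index. By Chernoff's bound, we can couple marks and picks so that w.h.p. every marked index is picked. A task of $\mathcal M$ escapes the marked boxes of $P_1,\dots,P_{k-1}$ with probability
$$\prod_{l<k}\big(1-(1-\eta/L)^dv_l\big)\le(1+O(\eta))\,u_k.$$
For $k=p+1$, Markov's inequality gives (B).

For (C), cut the processors into $q=O(L^4)$ consecutive classes, each with $\sum v_k\le\eta$. The tasks allocated to $P_k$ in round $r$ lie in $\mathcal M_r\setminus\mathcal M_{r-1}$. Let $X_{k,r}$ be the number of tasks of its box in this shell that escape the marked boxes of all earlier classes. Given the picks of $P_k$,
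$$\mathbb E\,X_{k,r}\le(1+O(\eta))\,v_ku_k|\mathcal M|/m\le(1+O(\eta))\,rs_k|\mathcal M|/m.$$

Let $z$ be the final size of the opening of $P_k$. The variable $X_{k,r}$ depends on the independent marks of its $dz$ indices, and the marks of one index change it by at most $z^{d-1}$. By the bounded-differences inequality, it exceeds its mean by $\eta\,rs_k|\mathcal M|/m$ with probability at most $\exp(-yL^{-O(1)})$. Hence w.h.p., for all $k$ and $r$,
$$X_{k,r}+dz^{d-1}\le rs_k\tau,\qquad\text{where }\tau=(1+O(\eta))\,|\mathcal M|/m.$$

We claim that class $c$ makes all its requests of round $r$ by time $(c+r)\tau$. By induction, at time $(c+r-1)\tau$ it has made those of the earlier rounds, and the earlier classes have made those of round $r$. Its member $P_k$ then has to process only its current batch and at most $X_{k,r}$ further tasks, which takes time at most $\tau$.

Finally, $(q+m)\tau=(1-f+O(\eta))n^d\le T$, which proves (C). ∎

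We say that the *optimal ratio is $\gamma$* if two statements hold w.h.p. Some strategy has volume at most $(1+o(1))\gamma\,LB$, and every strategy has volume at least $(1-o(1))\gamma\,LB$.

**Theorem 10.** *For the outer product, under the assumptions of Section 3.1, the optimal ratio is*

1. *$\sqrt L/D$, if $D\ge2$ is fixed and $n\le p^{3/2}$;*
2. *$\Gamma_2$, if $L^9\le D=o(\sqrt p/L)$;*
3. *$1$, if $D\ge\sqrt p\,L^4$.*

*The first lower bound also holds for $D=1$, and the second holds for every $D=o(\sqrt p/L)$.*

*Proof.* Item 1 follows from Lemmas 1, 3 and 8, since $y\le p$. Item 2 follows from Lemmas 5 and 9. In item 3, Lemma 9 gives the upper bound. For the lower bound, Lemma 1 and (1) show that w.h.p. a run of volume below $L\cdot LB$ has $z_k^d\ge(1-o(1))rs_kn^d$ for all $k$. ∎

### 3.5 Impact of the heterogeneity

The ratio of the first regime does not depend on the speeds, and Sweep does not use them. On the plateau, heterogeneity helps. Since $\phi$ decreases and $(1-t)^{1/d-1}$ increases, Chebyshev's integral inequality gives $\Gamma_d\le d$. For speeds uniform in $[10,100]$, as in the simulations of [6], $\Gamma_2$ tends to about $1.81$. The optimal order lets the slow processors pass over each region first and leaves the scattered tasks to the fast ones.

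## 4 Matrix Multiplication

### 4.1 Notations and dynamic strategies

Now $d=3$, and task $(i,j,l)$ is the update $C_{i,j}\leftarrow C_{i,j}+A_{i,l}B_{l,j}$. As in [6], a processor with three index sets of size $z_k$ exchanges $3z_k^2$ blocks, and $LB=3n^2\sum_krs_k^{2/3}$. The model and the three strategies are those of Section 3.

### 4.2 Theoretical analysis

The proofs of Section 3 apply as written, with two additions. In Lemma 1, the fact that $m_0$ blocks of each matrix suffice for at most $m_0^{3/2}$ tasks is the Loomis–Whitney inequality. Lemma 2 needs one more step.

*Proof of Lemma 2 for $d=3$.* By symmetry, take $\ell=1$. For each index $j$ of axis 2, let $S_j=\{k:j\in\sigma_k^2(\bar h)\}$. W.h.p., $p\bar x/2\le|S_j|\le2p\bar x$ for all $j$.

The sequences of axis 3 are independent of these sets. We may therefore apply (2) on axis 3 to every $S_j$, with weights $\mathbf 1[j\in\sigma_k^2(h_k)]$. We also apply (2) on axis 2 to all processors, with weights $h_k/\bar h$. For all but $2m_1n$ pairs $(j,l)$, we obtain
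$$\begin{aligned}
\sum_k\mathbf 1[j\in\sigma_k^2(h_k)]\,\mathbf 1[l\in\sigma_k^3(h_k)]
&\le\sum_k\frac{h_k}n\,\mathbf 1[j\in\sigma_k^2(h_k)]+\frac{2p\bar x^2}L\\
&\le\sum_k\Big(\frac{h_k}n\Big)^2+\frac{3p\bar x^2}L.
\end{aligned}$$
The exceptional pairs account for a fraction $O(L^{-6})$ of $\mathcal U$. W.h.p., every task lies in at most $2p\bar x^2$ of the sets $C_k^1(\bar h)$. Averaging over $\mathcal U$ finishes the proof. ∎

The proof of Theorem 10 now gives the following result.

**Theorem 11.** *For matrix multiplication, under the assumptions of Section 3.1, the optimal ratio is*

1. *$L^{2/3}/D^2$, if $D\ge2$ is fixed and $n\le p^{4/3}$;*
2. *$\Gamma_3$, if $L^9\le D=o(p^{1/3}/L)$;*
3. *$1$, if $D\ge p^{1/3}L^4$.*

*The first lower bound also holds for $D=1$, and the second holds for every $D=o(p^{1/3}/L)$.*

## 5 Conclusion and perspectives

Choices help the schedulers of [6] in two distinct ways. A polylogarithmic number of them is enough to control the order in which the processors reach each task. This brings the ratio down to 2 for the outer product and 3 for matrix multiplication, on equal speeds. Making the boxes fit together, which brings the ratio down to 1, requires $p^{1/d}$ choices up to logarithmic factors.

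Several questions remain. We have not determined the optimal ratio between the three regimes, or for fixed $D$ and $n>p^{1+1/d}$. For $D=1$ we prove only the lower bound, which agrees with the estimate of [6]. Our lower bounds apply to the greedy rule that takes the candidate enabling the most tasks, but we do not know whether this rule gains anything at first order. Finally, it would be useful to reach the plateau without knowing the speeds.
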